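\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{remark}{\textbf{Remark}}

\newcommand{\bx}{\bm{x}}\newcommand{\by}{\bm{y}}\newcommand{\bz}{\bm{z}}
\newcommand{\bu}{\bm{u}}\newcommand{\bv}{\bm{v}}\newcommand{\bw}{\bm{w}}
\newcommand{\bg}{\bm{g}}\newcommand{\bh}{\bm{h}}\newcommand{\bd}{\bm{d}}
\newcommand{\be}{\bm{e}}\newcommand{\bF}{\bm{F}}\newcommand{\bG}{\bm{G}}
\newcommand{\bl}{\bm{\ell}}\newcommand{\bla}{\bm{\lambda}}
\newcommand{\bxi}{\bm{\xi}}\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bpsi}{\bm{\psi}}\newcommand{\bsi}{\bm{\sigma}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sX}{\mathcal{X}}\newcommand{\sZ}{\mathcal{Z}}
\newcommand{\sA}{\mathcal{A}}\newcommand{\sK}{\mathcal{K}}
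\newcommand{\sD}{\mathcal{D}}\newcommand{\sC}{\mathcal{C}}
\newcommand{\sE}{\mathcal{E}}\newcommand{\sO}{\mathcal{O}}
\newcommand{\Proj}{\mathrm{Proj}}
\allowdisplaybreaks

\title{Stability of Projected Primal-Dual Zeroth-Order Dynamics Via a Single Filter Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short and self-contained stability proof for the projected primal-dual zeroth-order dynamics (P-PDZD) of Chen, Poveda, and Li. Their main theorem asserts semi-global practical asymptotic stability for smooth convex programs with a compact saddle point set. As printed, the theorem is false: it fails for a linear program in one variable. We prove its conclusion for every problem for which it is true. These are the problems whose projected gradient dynamics have no nonconstant periodic solution, and they include all those with a strictly convex objective. One change of variable treats the three small parameters together and replaces the averaging, singular perturbation, and robustness theorems of the original argument. The proof covers arbitrary gains and discontinuous probing signals.
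\end{abstract}

\section{Introduction}\label{sec:intro}

This paper revisits the stability of the \emph{projected primal-dual zeroth-order dynamics} (P-PDZD), introduced by Chen, Poveda, and Li \cite{source} to solve constrained optimization problems from function evaluations alone. The P-PDZD adds a fast probing signal to the decision variable and filters the response. The filter output then takes the place of the gradient in the \emph{projected primal-dual gradient dynamics} (P-PDGD). The main result \cite[Theorem 2]{source} asserts that the saddle point set is semi-globally practically asymptotically stable as the filter time constant, the probing amplitude, and the probing period tend to zero in that order.

The proof in \cite{source} removes these parameters one at a time. It passes through an average system, a boundary layer system, and a reduced system, and invokes general theorems on singular perturbation, robustness, and averaging \cite{wang,povedali}. A further argument with Omega-limit sets of sets \cite{goebel} shows that solutions exist for all time. The authors develop projected zeroth-order methods further in \cite{journal}, and \cite{povedateel} treats such methods within a general theory of hybrid seeking systems. Other analyses of extremum seeking (ES) also transfer stability from a limiting system \cite{durr,mcnamee,williams}, for instance by the trajectory comparison theorem of Moreau and Aeyels \cite{moreau}.

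Any such transfer needs the limiting system to converge, and convexity alone does not ensure this for primal-dual flows. For the \emph{discontinuous} projected flow, convergence under strict convexity and oscillation without it are well understood \cite{holding,hauswirth}. The Lipschitz flow of \cite{source} can oscillate too. As a consequence, Theorems 1 and 2 of \cite{source} are false as printed, and the statement has to be corrected before it can be proved.

In this paper, we make the smallest possible correction and prove the result directly. The contributions are as follows.
\begin{itemize}
\item[1)] \emph{(Direct Proof)}. After the probing ripple is subtracted, the filter error obeys one scalar differential inequality. This inequality bounds the filter state and compares the P-PDZD with the P-PDGD at the same time. No intermediate system or perturbation theorem is used.
\item[2)] \emph{(Exact Hypothesis)}. Under the assumptions of \cite{source}, the asserted conclusion holds if and only if the P-PDGD converges. We prove convergence for strictly convex objectives and arbitrary gains. A supplementary result, not needed in the main proof, shows that a periodic solution is the only obstruction.
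\item[3)] \emph{(One Small Parameter)}. The three nested thresholds of \cite{source} are replaced by one threshold on an explicit combination of the parameters.
\end{itemize}

The ingredients have earlier sources. Our change of variable merges the near-identity transformation of averaging with the quasi-steady-state shift of singular perturbation \cite[Chapters 10, 11]{khalil}. Restarting a finite-time comparison is the idea of \cite{moreau}, and \cite{williams} notes that this preserves the comparison function. Our Lyapunov function is Fukushima's regularized gap function \cite{fukushima} plus a squared distance. Functions of this kind are known for projection dynamics \cite{pappalardo,gao}, and we weight the two blocks to allow unequal gains. Strict convexity is a standard remedy for oscillation, and we claim no priority for it. Our remarks on errors concern only the preprint \cite{source}, and not the later article \cite{journal}.

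Section \ref{sec:problem} sets up the problem and the dynamics. Section \ref{sec:analysis} states the results, Section \ref{sec:examples} gives the counterexamples, and Section \ref{sec:conclusion} concludes. The whole stability proof is in Appendix \ref{app:proofs}, and the supplementary result is proved in Appendix \ref{app:periodic}.

\vspace{2pt}
\noindent\textbf{Notations.}
We write $\|\cdot\|$ for the Euclidean norm, $[\bx;\by]$ for stacked column vectors, and $\|\bu\|_{\sC}$ for the distance from $\bu$ to a set $\sC$. If $\sC$ is nonempty, closed, and convex, then $\Proj_{\sC}(\bu)$ is the unique $\by\in\sC$ with
\begin{align}\label{eq:proj}
(\bu-\by)^\top(\bw-\by)\le0,\quad\forall\bw\in\sC.
\end{align}
This map is $1$-Lipschitz, and $\frac12\|\bu\|_{\sC}^2$ has gradient $\bu-\Proj_{\sC}(\bu)$. A continuous function $\beta(r,t)$ is of class $\mathcal{KL}$ if it vanishes at $r=0$, increases strictly in $r$, and decreases to zero in $t$.

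\section{Problem Formulation and Projected Dynamics}\label{sec:problem}

In this section, we recall the problem and the two dynamical systems of \cite{source}.

\subsection{Problem Formulation}

Given $f:\R^n\to\R$ and $\bg=[g_1;\cdots;g_m]:\R^n\to\R^m$, consider
\begin{align}\label{eq:problem}
\min_{\bx\in\sX}\ f(\bx)\quad\text{s.t.}\quad\bg(\bx)\le\bm0.
\end{align}
Let $\bz:=[\bx;\bla]$, $\sZ:=\sX\times\R^m_+$, and $L(\bx,\bla):=f(\bx)+\bla^\top\bg(\bx)$. The saddle point set $\sA$ consists of all $\bz^*\in\sZ$ with
\begin{align}\label{eq:saddle}
L(\bx^*,\bla)\le L(\bx^*,\bla^*)\le L(\bx,\bla^*),\quad\forall\bz\in\sZ.
\end{align}

\begin{assumption}\label{ass:convex}
$\sX$ is a nonempty closed convex set on which $f,g_1,\dots,g_m$ are convex. Their gradients are Lipschitz near each point of $\sX$.\footnote{If the probing points defined below stay in $\sX$, regularity relative to $\sX$ suffices. For local existence, one then evaluates the terms involving $f$ and $\bg$ at the projection of the state onto its feasible set.}
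\end{assumption}

\begin{assumption}\label{ass:saddle}
$\sA$ is nonempty and compact.
\end{assumption}

Compactness is a hypothesis of \cite[Theorem 2]{source}. The finite optimum and Slater conditions imposed there serve to provide a saddle point, and we have no other use for them.

\subsection{Projected Primal-Dual Gradient Dynamics}

Index the primal and dual blocks by $b\in\{x,\lambda\}$, so that $\bz_x=\bx$, $\bz_\lambda=\bla$, $\sZ_x=\sX$, and $\sZ_\lambda=\R_+^m$. Put $\bh=[\bh_x;\bh_\lambda]:=[\nabla_{\bx}L;-\bg]$. For arbitrary fixed gains $k_b,\alpha_b>0$, the P-PDGD is $\dot\bz=\bF(\bz)$, where
\begin{align}\label{eq:pdgd}
\bF_b(\bz):=k_b\big[\Proj_{\sZ_b}\big(\bz_b-\alpha_b\bh_b(\bz)\big)-\bz_b\big].
\end{align}
By \eqref{eq:proj}, $\bF(\bz)=\bm0$ is the first-order optimality condition for the two convex problems in \eqref{eq:saddle}. Hence $\sA$ is the set of equilibria. We denote the flow by $\phi_t$ and call the P-PDGD \emph{convergent} if $\|\phi_t(\bz)\|_{\sA}\to0$ as $t\to\infty$ for every $\bz\in\sZ$.

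\subsection{Projected Primal-Dual Zeroth-Order Dynamics}

Let $\epsilon_g,\epsilon_a,\epsilon_\omega>0$. The probing vector $\bd(t)\in\R^n$ has entries $d(2\pi\kappa_it/\epsilon_\omega)$, where $d$ is $2\pi$-periodic and the $\kappa_i$ are fixed positive rationals. Thus $\bd$ has period $N\epsilon_\omega$, where $N$ is a common denominator of the $\kappa_i$.

\begin{assumption}\label{ass:probe}
The signal $d$ is bounded and measurable. Over one period, $\bd$ has mean $\bm0$ and $\bd\bd^\top$ has mean $\eta_dI$, with $\eta_d>0$.
\end{assumption}

These are the mean and orthogonality conditions of \cite{source}, where boundedness is implicit in the notion of amplitude. With the probing point $\hat\bx:=\bx+\epsilon_a\bd(t)$, the P-PDZD is
\begin{subequations}\label{eq:pdzd}
\begin{align}
\dot\bx&=k_x\big[\Proj_{\hat\sX}(\bx-\alpha_x\bxi)-\bx\big],\label{eq:pdzd:x}\\
\dot\bla&=k_\lambda\big[\Proj_{\R^m_+}(\bla+\alpha_\lambda\bmu)-\bla\big],\label{eq:pdzd:la}\\
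\epsilon_g\dot\bxi&=-\bxi+\frac{1}{\epsilon_a\eta_d}L(\hat\bx,\bla)\,\bd(t),\label{eq:pdzd:xi}\\
\epsilon_g\dot\bmu&=-\bmu+\bg(\hat\bx).\label{eq:pdzd:mu}
\end{align}
\end{subequations}
Write $\bpsi:=[\bxi;\bmu]$ and $\hat\sZ:=\hat\sX\times\R^m_+$. Solutions are locally absolutely continuous, satisfy \eqref{eq:pdzd} almost everywhere (a.e.), and always start with $\bz(t_0)\in\hat\sZ$.

\begin{assumption}\label{ass:set}
The set $\hat\sX\subseteq\sX$ is nonempty, closed, and convex. It may depend on $\epsilon_a$, and $\|\bx\|_{\hat\sX}\to0$ as $\epsilon_a\to0$ for each $\bx\in\sX$.
\end{assumption}

\begin{remark}\label{rem:set}\normalfont
Assumption \ref{ass:set} covers both uses of $\hat\sX$ in \cite{source}.
\begin{itemize}
\item[1)] The statement and proof of \cite[Theorem 2]{source} fix $\hat\sX$ and its saddle point set $\hat\sA$ before $\epsilon_a$ is chosen. To obtain this setting, take that fixed set as our $\sX$. Then $\hat\sX=\sX$ and $\hat\sA=\sA$.
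\item[2)] In the algorithm design, $\hat\sX$ consists of the points whose $\epsilon_a$-ball lies in $\sX$. This family satisfies Assumption \ref{ass:set} for small $\epsilon_a$ whenever $\sX$ has an interior point, since the interior is then dense in $\sX$.
\end{itemize}
\end{remark}

\section{Performance Analysis}\label{sec:analysis}

In this section, we state the stability results, first for the P-PDGD and then for the P-PDZD.

\subsection{Stability Analysis of P-PDGD}

\begin{theorem}\label{thm:pdgd}
(Stability of P-PDGD). Under Assumptions \ref{ass:convex} and \ref{ass:saddle}, the flow $\phi_t:\sZ\to\sZ$ is defined for all $t\ge0$. Moreover:
\begin{itemize}
\item[(a)] The P-PDGD is convergent if, for some $\bz^*\in\sA$, the point $\bx^*$ is the only minimizer of $L(\cdot,\bla^*)$ on $\sX$. This is the case when $f$ is strictly convex.
\item[(b)] If the P-PDGD is convergent, there is $\beta\in\mathcal{KL}$ with
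\begin{align}\label{eq:kl}
\|\phi_t(\bz)\|_{\sA}\le\beta(\|\bz\|_{\sA},t),\quad\forall\bz\in\sZ,\ t\ge0.
\end{align}
\end{itemize}
\end{theorem}

\begin{proposition}\label{prop:periodic}
Under Assumptions \ref{ass:convex} and \ref{ass:saddle}, the P-PDGD is convergent if and only if it has no nonconstant periodic solution in $\sZ$.
\end{proposition}

Theorem \ref{thm:pdgd} is proved in Appendix \ref{app:pdgd}. Proposition \ref{prop:periodic}, proved in Appendix \ref{app:periodic}, describes the exceptional problems and is not used in any other proof.

\subsection{Stability Analysis of P-PDZD}

We measure the three parameters by the single quantity
\begin{align}\label{eq:delta}
\delta:=\epsilon_g+\epsilon_a+\frac{\epsilon_\omega}{\epsilon_g\epsilon_a}.
\end{align}

\begin{theorem}\label{thm:main}
(Semi-Global Practical Asymptotic Stability). Under Assumptions \ref{ass:convex}--\ref{ass:set}, the following are equivalent. All three hold if $f$ is strictly convex.
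\begin{itemize}
\item[(i)] The P-PDGD is convergent.
\item[(ii)] There is $\beta\in\mathcal{KL}$ with the following property. For every compact $\sD\subset\sZ\times\R^{n+m}$ and every $\nu>0$, there is $\delta^*>0$ such that, whenever $\delta\le\delta^*$, each solution of \eqref{eq:pdzd} starting in $\sD$ exists for all $t\ge t_0$ and satisfies
\begin{align}\label{eq:spas}
\|\bz(t)\|_{\sA}\le\beta(\|\bz(t_0)\|_{\sA},t-t_0)+\nu.
\end{align}
\item[(iii)] Statement (ii) holds with the choice of $\delta^*$ and the condition $\delta\le\delta^*$ replaced by
\begin{gather*}
\exists\epsilon_g^*>0\ \ \forall\epsilon_g\in(0,\epsilon_g^*)\ \ \exists\epsilon_a^*>0\ \ \forall\epsilon_a\in(0,\epsilon_a^*)\\
\exists\epsilon_\omega^*>0\ \ \forall\epsilon_\omega\in(0,\epsilon_\omega^*).
\end{gather*}
\end{itemize}
\end{theorem}

The proof is given in Appendices \ref{app:filter} and \ref{app:main}. In the setting of Remark \ref{rem:set}-1), statement (iii) is exactly the conclusion of \cite[Theorem 2]{source}. Theorem \ref{thm:main} therefore establishes that conclusion in every case in which it is true, and does so in the uniform form (ii).

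When $\hat\sX$ varies with $\epsilon_a$, the bound \eqref{eq:spas} measures the distance to the saddle points of the original problem \eqref{eq:problem}. If $\hat\sA\to\sA$ in Hausdorff distance, then (ii) also holds with $\hat\sA$ on both sides, because $\beta$ is uniformly continuous on each strip $[0,r]\times\R_+$. Section \ref{sec:ex2} shows that this replacement can fail otherwise.

\section{Counterexamples}\label{sec:examples}

In this section, we show why the statement in \cite{source} has to be changed.

\subsection{Convexity Alone Is Not Sufficient}

We use the linear program that illustrates oscillation of the discontinuous flow in \cite[Section 7]{hauswirth}, with a box added:
\begin{align*}
\sX=[-2,2],\qquad f(x)=-x,\qquad g(x)=x.
\end{align*}
The data are smooth and convex, the optimum is attained, and Slater's condition holds. Since $L=(\lambda-1)x$, the only saddle point is $[0;1]$, both for $\sX$ and for every shrunken interval with $0$ in its interior. Thus all hypotheses of \cite[Theorems 1 and 2]{source} hold. Near $[0;1]$ the projections are inactive, and \eqref{eq:pdgd} reads
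\begin{align*}
\dot x=-k_x\alpha_x(\lambda-1),\qquad\dot\lambda=k_\lambda\alpha_\lambda x.
\end{align*}
The nearby orbits are ellipses, whatever the gains. So (i) fails, and by Theorem \ref{thm:main} so does (iii). Both theorems of \cite{source} are therefore false, under either reading in Remark \ref{rem:set}.

The error lies in the Lyapunov function $\frac12\|\bz-\bz^*\|^2+L(\bx,\bla^*)-L(\bx^*,\bla)$ of \cite[Appendix B-B]{source}. Its gradient is taken there to be $\bz-\bz^*+\bh(\bz)$, whereas it equals $\bz-\bz^*+[\nabla_{\bx}L(\bx,\bla^*);-\bg(\bx^*)]$.

\subsection{The Target Set Cannot Always Move With $\epsilon_a$}\label{sec:ex2}

Let $\sX=[0,1]\times[-1,1]$, $f=\frac12(x_1+1)^2+\frac12(x_2-1)^2$, $g_1=x_2$, and $g_2=x_1+x_2$. Then $\sA$ is the segment given by $\bx=\bm0$, $\bla\ge\bm0$, $\lambda_1+\lambda_2=1$. For the sets in Remark \ref{rem:set}-2) and small $\epsilon_a$, the set $\hat\sA$ is the single point $[\epsilon_a;-\epsilon_a;0;1+\epsilon_a]$.

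Suppose that (iii) held with $\hat\sA$ in place of $\sA$. The solutions starting at $\bz=[\epsilon_a;0;1;0]$, $\bpsi=\bm0$ would then have uniformly bounded $\bz$. By Lemma \ref{lem:filter} below, $\bz(t_0+T)$ would tend to the equilibrium $[0;0;1;0]$ as $\delta\to0$. This gives $\sqrt2\le\beta(\sqrt2,T)+\nu$ for all $T,\nu>0$, which is impossible.

\section{Conclusion}\label{sec:conclusion}

In this paper, we determined exactly when the stability theorem of \cite{source} holds and proved it in all of those cases. The proof consists of a Lyapunov computation for the P-PDGD, one estimate for the filter, and an induction over time windows. The threshold $\delta^*$ depends on the decay of the P-PDGD, for which we give no rate.

\appendices

\section{Lemmas and Proofs}\label{app:proofs}

The right-hand sides of \eqref{eq:pdgd} and \eqref{eq:pdzd} are measurable in $t$, and are locally bounded and locally Lipschitz in the state, uniformly in $t$. For \eqref{eq:pdzd}, this holds for $\bz$ near any given compact subset of $\sZ$ once $\epsilon_a$ is small. Solutions are therefore unique, and they can be continued as long as $\bz$ stays in that subset and $\bpsi$ stays bounded.

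In both systems, $\dot\bz_b=k_b(\by_b-\bz_b)$, where $\by_b$ is a projection onto a fixed closed convex set. By variation of constants, $\bz_b(t)$ is a weighted average of $\bz_b(t_0)$ and the past values of $\by_b$. Hence $\sZ$ is forward invariant for \eqref{eq:pdgd}, and $\bz$ remains in $\hat\sZ\subseteq\sZ$ under \eqref{eq:pdzd}.

\subsection{Proof of Theorem \ref{thm:pdgd}}\label{app:pdgd}

\noindent\textbf{Step 1)} \emph{Construct a Lyapunov function.}

Since $L$ is convex in $\bx$ and affine in $\bla$,
\begin{align}\label{eq:convex}
\bh(\bz)^\top(\bz-\bz')\ge L(\bx,\bla')-L(\bx',\bla),\quad\forall\bz,\bz'\in\sZ.
\end{align}
Exchanging $\bz,\bz'$ and adding shows that $\bh$ is monotone: $(\bh(\bz)-\bh(\bz'))^\top(\bz-\bz')\ge0$. Along a solution, $\bh$ is locally Lipschitz in $t$, so difference quotients give $\dot\bz^\top\dot\bh\ge0$ a.e.

Put $\gamma_b:=k_b\alpha_b$, and define $\by_b$ and $\bv_b$ by
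\begin{align*}
\by_b:=\Proj_{\sZ_b}(\bz_b-\alpha_b\bh_b),\qquad\bz_b-\alpha_b\bh_b=\by_b+\alpha_b\bv_b.
\end{align*}
By \eqref{eq:pdgd} and \eqref{eq:proj}, for all $\bw\in\sZ$,
\begin{align}\label{eq:normal}
\bF_b=-\gamma_b(\bh_b+\bv_b),\qquad\bv_b^\top(\bw_b-\bz_b)\le p_b,
\end{align}
where $p_b:=\bv_b^\top(\by_b-\bz_b)$. Taking $\bw=\bz$ shows that $p_b\ge0$. Fix $0<c<\min_bk_b^2$, and for $\bz^*\in\sA$ let
\begin{align*}
V(\bz,\bz^*):=\sum_b\Big[\frac{\gamma_b}{2}\big(\|\bh_b\|^2-\|\bv_b\|^2\big)+\frac{c}{2\gamma_b}\|\bz_b-\bz_b^*\|^2\Big].
\end{align*}
As $\bz_b\in\sZ_b$, we have $\alpha_b\|\bv_b\|=\|\bz_b-\alpha_b\bh_b\|_{\sZ_b}\le\alpha_b\|\bh_b\|$. Hence $V\ge c_0\|\bz-\bz^*\|^2$ with $c_0:=c/(2\max_b\gamma_b)$. Also, $V$ is continuous, and $V(\bz^*,\bz^*)=0$ because $\bv_b=-\bh_b$ at an equilibrium.

The gradient formula for the squared distance gives $\frac{d}{dt}\frac12\|\bv_b\|^2=\bv_b^\top(\dot\bz_b/\alpha_b-\dot\bh_b)$ a.e. Together with \eqref{eq:normal}, this yields
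\begin{align*}
\frac{d}{dt}\frac{\gamma_b}{2}\big(\|\bh_b\|^2-\|\bv_b\|^2\big)&=\gamma_b(\bh_b+\bv_b)^\top\dot\bh_b-k_b\bv_b^\top\dot\bz_b\\
&=-\dot\bz_b^\top\dot\bh_b-k_b^2p_b,\\
\frac{d}{dt}\frac{1}{2\gamma_b}\|\bz_b-\bz_b^*\|^2&=(\bh_b+\bv_b)^\top(\bz_b^*-\bz_b)\\
&\le-\bh_b^\top(\bz_b-\bz_b^*)+p_b.
\end{align*}
Summing over $b$ and using $\dot\bz^\top\dot\bh\ge0$, \eqref{eq:convex}, and \eqref{eq:saddle}, we obtain
\begin{align}\label{eq:Vdot}
\dot V\le-c\big[L(\bx,\bla^*)-L(\bx^*,\bla)\big]-\sum_b(k_b^2-c)p_b\le0
\end{align}
a.e. Since $V$ is locally Lipschitz in $t$, it is nonincreasing. Thus solutions are bounded and exist for all $t\ge0$.

\vspace{0.1cm}
\noindent\textbf{Step 2)} \emph{Locate the limit points and prove (a).}

A bounded solution approaches its set $\Omega$ of limit points, which is nonempty and compact and satisfies $\phi_t(\Omega)=\Omega$. The function $V(\cdot,\bz^*)$ is constant on $\Omega$. Apply \eqref{eq:Vdot} to solutions in $\Omega$. By continuity and \eqref{eq:saddle}, every $\bz\in\Omega$ satisfies
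\begin{align}\label{eq:limit}
L(\bx,\bla^*)=L(\bx^*,\bla^*)=L(\bx^*,\bla),\quad p_x=p_\lambda=0.
\end{align}
Under the hypothesis of (a), the first equality forces $\bx=\bx^*$ on $\Omega$. By invariance $\bF_x=\bm0$ there, so $\bx^*$ minimizes $L(\cdot,\bla)$ on $\sX$. By the second equality, $\bla$ maximizes $L(\bx^*,\cdot)$ on $\R^m_+$. Hence $\Omega\subseteq\sA$.

\vspace{0.1cm}
\noindent\textbf{Step 3)} \emph{Construct $\beta$ and prove (b).}

Let $W(\bz):=\min_{\bz^*\in\sA}\sqrt{V(\bz,\bz^*)/c_0}$. This function is continuous, vanishes on $\sA$, is at least $\|\bz\|_{\sA}$, and is nonincreasing along solutions. Define
\begin{align*}
\sK_r&:=\{\bz\in\sZ:\|\bz\|_{\sA}\le r\},\\
\beta(r,t)&:=re^{-t}+\max_{\bz\in\sK_r}W(\phi_t(\bz)).
\end{align*}
Then \eqref{eq:kl} holds, $\beta(0,t)=0$, and $\beta$ has the required monotonicity. The sets $\sK_r$ are compact. For $r'>r$, a point of $\sK_{r'}$ reaches $\sK_r$ by moving at most $r'-r$ toward a nearest point of $\sA$, so $\beta$ is continuous. If the P-PDGD is convergent, then $W\circ\phi_t$ decreases to zero pointwise, and hence uniformly on $\sK_r$ by Dini's theorem. Thus $\beta\in\mathcal{KL}$. \hfill$\square$

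\subsection{The Filter Estimate}\label{app:filter}

The next lemma does not require the P-PDGD to be convergent.

\begin{lemma}\label{lem:filter}
Let Assumptions \ref{ass:convex}--\ref{ass:set} hold, let $\sK\subset\sZ$ be compact, and let $r,T,\nu>0$. There is $\delta^*>0$ such that the following holds for $\delta\le\delta^*$. If a solution of \eqref{eq:pdzd} has $\|\bpsi(t_0)\|\le r$ and $\bz(t)\in\sK$ on $[t_0,t_1)$, then $\bpsi$ is bounded on $[t_0,t_1)$, and
\begin{align}\label{eq:track}
\|\bz(t)-\phi_{t-s}(\bz(s))\|\le\nu
\end{align}
for all $s,t\in[t_0,t_1)$ with $0\le t-s\le T$.
\end{lemma}

\noindent\textit{Proof.} Throughout, $\delta\le1$ is small. The constants in $\sO(\cdot)$ depend only on $\sK,r,T$ and the fixed data, and not on $\epsilon_g,\epsilon_a,\epsilon_\omega,t_0,t_1$ or the solution.

\vspace{0.1cm}
\noindent\textbf{Step 1)} \emph{Subtract the ripple.}

Let $\bl:=[\nabla_{\bx}L;\bg]$ and $\bsi:=[L;\nabla_{\bx}L]$, evaluated at $\bz(t)$. Both are Lipschitz functions of $\bz\in\sK$. Taylor's formula gives $L(\hat\bx,\bla)=L+\epsilon_a\bd^\top\nabla_{\bx}L+\sO(\epsilon_a^2)$ and $\bg(\hat\bx)=\bg+\sO(\epsilon_a)$. Hence \eqref{eq:pdzd:xi} and \eqref{eq:pdzd:mu} read
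\begin{align}
\epsilon_g\dot\bpsi&=-\bpsi+\bl+M(t)\bsi+\sO(\epsilon_a),\label{eq:taylor}\\
M(t)&:=\frac1{\eta_d}\begin{bmatrix}\bd/\epsilon_a&\ \bd\bd^\top-\eta_dI\\ \bm0&\bm0\end{bmatrix}.\nonumber
\end{align}
The matrix $M$ has size $\sO(1/\epsilon_a)$, period $N\epsilon_\omega$, and mean zero. Full periods contribute nothing to its integral, so
\begin{align*}
U(t):=\frac1{\epsilon_g}\int_{t_0}^tM(\tau)\,d\tau=\sO\Big(\frac{\epsilon_\omega}{\epsilon_g\epsilon_a}\Big)=\sO(\delta).
\end{align*}
Define the corrected filter error
\begin{align}\label{eq:e}
\be:=\bpsi-\bl-U\bsi.
\end{align}
It is locally absolutely continuous, and $\be(t_0)=\sO(1)$. When we differentiate it, the large term $M\bsi$ in \eqref{eq:taylor} cancels. Since $\|\dot\bl\|+\|\dot\bsi\|=\sO(\|\dot\bz\|)$, we get, a.e.,
\begin{align}
\epsilon_g\dot\be&=-\be-U\bsi-\epsilon_g(\dot\bl+U\dot\bsi)+\sO(\epsilon_a)\nonumber\\
&=-\be+\sO(\delta)\,(1+\|\dot\bz\|).\label{eq:edot}
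\end{align}

\noindent\textbf{Step 2)} \emph{Compare the two vector fields.}

The effect of using $\hat\sX$ in place of $\sX$ is measured by
\begin{align*}
\rho:=\max_{\bz\in\sK}\big\|(\Proj_{\hat\sX}-\Proj_{\sX})(\bx-\alpha_x\nabla_{\bx}L(\bz))\big\|.
\end{align*}
It is zero if $\hat\sX=\sX$, and in general it tends to zero with $\epsilon_a$. Indeed, for $\by=\Proj_{\sX}(\bu)$ and $\hat\by=\Proj_{\hat\sX}(\bu)\in\sX$, inequality \eqref{eq:proj} and Assumption \ref{ass:set} give
\begin{align*}
\|\hat\by-\by\|^2&\le\|\bu-\hat\by\|^2-\|\bu-\by\|^2\\
&\le(\|\bu-\by\|+\|\by\|_{\hat\sX})^2-\|\bu-\by\|^2\to0,
\end{align*}
and pointwise convergence of $1$-Lipschitz maps is uniform on compact sets. We may thus assume $\rho\le1$.

Replacing $\bpsi$ by $\bl$ and $\hat\sX$ by $\sX$ turns \eqref{eq:pdzd:x} and \eqref{eq:pdzd:la} into \eqref{eq:pdgd}. Projections are $1$-Lipschitz, so \eqref{eq:e} gives
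\begin{align}\label{eq:defect}
\|\dot\bz-\bF(\bz)\|=\sO(\|\be\|+\delta+\rho).
\end{align}
In particular, $\|\dot\bz\|=\sO(1+\|\be\|)$.

\vspace{0.1cm}
\noindent\textbf{Step 3)} \emph{Integrate.}

Insert the last bound into \eqref{eq:edot}. For small $\delta$, we have a.e.
\begin{align*}
\epsilon_g\frac{d}{dt}\|\be\|\le-\|\be\|+\sO(\delta)(1+\|\be\|)\le-\frac12\|\be\|+\sO(\delta).
\end{align*}
Therefore
\begin{align*}
\|\be(t)\|=\sO\Big(\exp\Big(-\frac{t-t_0}{2\epsilon_g}\Big)+\delta\Big),
\end{align*}
and $\bpsi$ is bounded by \eqref{eq:e}. The exponential has integral at most $2\epsilon_g\le2\delta$. So, by \eqref{eq:defect}, the integral of $\|\dot\bz-\bF(\bz)\|$ over $[s,t]$ is $\sO(\delta+\rho)$ when $t-s\le T$. Let $\Lambda$ be a Lipschitz constant of $\bF$ on the compact set $\{\phi_\tau(\bw):\bw\in\sK,\ 0\le\tau\le T\}$, which contains both curves in \eqref{eq:track}. Gronwall's inequality bounds the left side of \eqref{eq:track} by $e^{\Lambda T}\sO(\delta+\rho)$, and this tends to zero with $\delta$. \hfill$\square$

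\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Strict convexity implies (i) by Theorem \ref{thm:pdgd}(a). It remains to prove the equivalence.

\vspace{0.1cm}
\noindent\textbf{Step 1)} \emph{Show that (i) implies (ii).}

Take $\beta$ from \eqref{eq:kl}. Choose $r\ge\nu$ such that $\|\bz\|_{\sA}\le r$ and $\|\bpsi\|\le r$ on $\sD$. Choose $T>0$ with $\beta(r,T)\le\nu/2$, and put $R:=\beta(r,0)+2\nu$. Let $\delta^*$ be given by Lemma \ref{lem:filter} for $(\sK_R,r,2T,\nu/2)$, and let $\delta\le\delta^*$.

Let $[t_0,t_1)$ be the maximal interval on which the solution exists and $\|\bz(t)\|_{\sA}<R$. For $s,t$ in this interval with $0\le t-s\le2T$, the bounds \eqref{eq:kl} and \eqref{eq:track} give
\begin{align}\label{eq:window}
\|\bz(t)\|_{\sA}\le\beta(\|\bz(s)\|_{\sA},t-s)+\nu/2.
\end{align}
With $s=t_0$, this proves \eqref{eq:spas} for $t\le t_0+T$. It also shows that
\begin{align*}
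\|\bz(s)\|_{\sA}\le r\ \Longrightarrow\ \|\bz(t)\|_{\sA}\le\nu\le r\ \text{ for }T\le t-s\le2T.
\end{align*}
Induction over $s=t_0,t_0+T,t_0+2T,\dots$ gives $\|\bz(t)\|_{\sA}\le\nu$ for $t_0+T\le t<t_1$. So \eqref{eq:spas} holds on all of $[t_0,t_1)$. In particular $\|\bz\|_{\sA}\le R-\nu$ there, and $\bpsi$ is bounded by Lemma \ref{lem:filter}. If $t_1$ were finite, the solution would continue past $t_1$ with $\|\bz\|_{\sA}<R$. Hence $t_1=\infty$.

\vspace{0.1cm}
\noindent\textbf{Step 2)} \emph{Show that (ii) implies (iii).}

By \eqref{eq:delta}, it suffices to take $\epsilon_g^*=\epsilon_a^*=\delta^*/3$ and $\epsilon_\omega^*=\epsilon_g\epsilon_a\delta^*/3$.

\vspace{0.1cm}
\noindent\textbf{Step 3)} \emph{Show that (iii) implies (i).}

Fix $\bz_0\in\sZ$ and $T,\nu>0$. Apply (iii) to $\sD=\sK_r\times\{\bm0\}$ with $r:=\|\bz_0\|_{\sA}+1$. It permits a sequence of parameter triples with $\delta\to0$. Start the corresponding solutions at time $0$ from $[\Proj_{\hat\sZ}(\bz_0);\bm0]$. These points tend to $[\bz_0;\bm0]$ and eventually lie in $\sD$. By \eqref{eq:spas}, the $\bz$-components then stay in one compact set, so Lemma \ref{lem:filter} gives $\bz(T)\to\phi_T(\bz_0)$. Passing to the limit in \eqref{eq:spas} yields $\|\phi_T(\bz_0)\|_{\sA}\le\beta(r,T)+\nu$. Now let $\nu\to0$ and then $T\to\infty$. \hfill$\square$

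\section{Proof of Proposition \ref{prop:periodic}}\label{app:periodic}

A nonconstant periodic orbit is compact and contains no equilibrium, so it does not approach $\sA$. For the converse, suppose that some solution has a limit set $\Omega\not\subseteq\sA$. We adapt the description of limit sets of contraction semigroups by Dafermos and Slemrod \cite{dafermos}, together with Minty's argument \cite{minty}. For discontinuous saddle flows, linearity of the limiting dynamics is due to Holding and Lestas \cite{holding}. We use two standard facts. A $1$-Lipschitz map of a compact metric space onto itself is an isometry \cite[Theorem 1.6.15]{burago}. An isometry of a subset of Euclidean space onto itself extends uniquely to an affine isometry of its affine hull.

\vspace{0.1cm}
\noindent\textbf{Step 1)} \emph{Show that the flow on $\Omega$ is a rotation.}

Use the inner product $\langle\bu,\bw\rangle:=\sum_b\bu_b^\top\bw_b/\gamma_b$. By \eqref{eq:limit}, $p_b=0$ on $\Omega$. So \eqref{eq:normal} and the monotonicity of $\bh$ give, for $\bz\in\Omega$ and $\bw\in\sZ$,
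\begin{align}\label{eq:minty}
\langle\bF(\bz),\bz-\bw\rangle\le\bh(\bz)^\top(\bw-\bz)\le\bh(\bw)^\top(\bw-\bz).
\end{align}
For $\bz,\bw\in\Omega$, add the first inequality to its counterpart with $\bz,\bw$ exchanged to get $\langle\bF(\bz)-\bF(\bw),\bz-\bw\rangle\le0$. Thus $\phi_t$ is a $1$-Lipschitz map of $\Omega$ onto itself, and it extends to an affine isometry of the affine hull $\sE$ of $\Omega$.

These extensions preserve the convex hull $\sC\subseteq\sZ$ of $\Omega$. They therefore fix its centroid $\bar\bz$, which is interior to $\sC$ relative to $\sE$. They are differentiable in $t$, being determined by their values on an affine basis chosen in $\Omega$. Differentiating at $t=0$ shows that $\bF$ agrees on $\Omega$ with $\bG(\bz):=S(\bz-\bar\bz)$, where $S$ is a skew-adjoint operator on $\sE-\bar\bz$. Since $\Omega\not\subseteq\sA$, we have $S\ne0$.

\vspace{0.1cm}
\noindent\textbf{Step 2)} \emph{Show that $\bF=\bG$ near $\bar\bz$ in $\sE$.}

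By skewness, $\langle\bG(\bz),\bz-\bw\rangle=\langle\bG(\bz),\bar\bz-\bw\rangle$ is affine in $\bz\in\sE$. Hence the inequality $\langle\bG(\bz),\bz-\bw\rangle\le\bh(\bw)^\top(\bw-\bz)$ from \eqref{eq:minty} extends from $\bz\in\Omega$ to $\bz\in\sC$. Replace $\bw$ by $\bz+\theta(\bw-\bz)$, divide by $\theta$, and let $\theta\downarrow0$. Since $\sZ$ is a product, the vectors $\tilde\bv_b:=-\bG_b(\bz)/\gamma_b-\bh_b(\bz)$ satisfy
\begin{align}\label{eq:tilde}
\tilde\bv_b^\top(\bw_b-\bz_b)\le0,\quad\forall\bw_b\in\sZ_b.
\end{align}
If $\bz\in\sE$ is near $\bar\bz$, both points $\bz\pm\bG(\bz)/k_b$ lie in $\sC$, so \eqref{eq:tilde} forces $\tilde\bv_b^\top\bG_b(\bz)=0$. Thus \eqref{eq:tilde} remains true with $\bz_b$ replaced by $\tilde\by_b:=\bz_b+\bG_b(\bz)/k_b\in\sZ_b$. As $\bz_b-\alpha_b\bh_b=\tilde\by_b+\alpha_b\tilde\bv_b$, criterion \eqref{eq:proj} identifies $\tilde\by_b$ with $\Proj_{\sZ_b}(\bz_b-\alpha_b\bh_b)$. That is, $\bF(\bz)=\bG(\bz)$.

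A nonzero skew-adjoint operator generates a nontrivial rotation in some invariant plane. Small circles about $\bar\bz$ parallel to that plane are nonconstant periodic orbits of \eqref{eq:pdgd}. \hfill$\square$

\end{document}
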